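\documentclass[letterpaper,12pt]{extarticle}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Robust Injectivity of ReLU Layers:\\ The Threshold Is Redundancy Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU layer on $\RR^n$, $n\geq2$, can be injective with $2n$ neurons, but an arbitrarily small change of the weights then destroys injectivity. Independent Gaussian weights need about $6.7n$ neurons. We show that the threshold for robust injectivity is redundancy three. With fewer than $3n-1$ neurons, every injective layer is fragile. With $(3+\eps)n$ neurons, we construct Parseval frames for which both the lower Lipschitz bound of the layer and the admissible perturbation of its weights are independent of the dimension. The same threshold decides whether a frame can be rectifying on the sphere with a positive bias, and the construction tolerates an asymptotically optimal number of deleted neurons. These results rest on a version of Gale's hemisphere lemma with a dimension-free margin. On the dual side, a multiscale construction gives polytopes with $N$ vertices that are $k$-neighborly in dimension about $(2+\eps)k$, with conditioning quasi-polynomial in $N/k$. Consequently, non-negative least squares can stably recover all non-negative $k$-sparse vectors from about $(2+\eps)k$ measurements.
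\end{abstract}

\section{Introduction}
The rectified linear unit $\relu(t)=\max(0,t)$ discards the magnitude of every negative number. A \emph{ReLU layer}
\[
C_\alpha:\RR^n\to\RR^m,\qquad C_\alpha x=\relu(Cx-\alpha),
\]
with weight matrix $C\in\RR^{m\times n}$ and bias $\alpha\in\RR^m$, can therefore preserve its input only by being redundant. Anyone who wants an injective layer, for a generative model or for an inverse problem, first has to decide how large the redundancy $q=m/n$ should be.

Two answers are known. The minimal redundancy is two, and it is attained by pairing every row of an invertible matrix with its negative \cite{bruna,puth,heb}. For independent Gaussian weights there is a sharp threshold, numerically close to $6.698$ \cite{maillard,xie}. The first answer relies on exact relations among the weights, which a training step will generally break. The second concerns one particular distribution. Neither tells us how many neurons are needed for a layer that is injective, well conditioned, and remains so when its weights move.\\

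This paper determines that number to first order. We work in the frame theoretic setting of Haider, Ehler and Balazs \cite{heb}, where the rows $\Phi=(\phi_i)_{i\in I}$, $I=\{1,\dots,m\}$, of $C$ form a frame and injectivity means that every input activates a spanning set. They discuss full-spark frames, perturbations and redundancy, and they point out two difficulties: deterministic conditions in terms of redundancy are hard to obtain, and active sub-frames tend to be ill conditioned. A central quantity in their work is the largest bias that a given frame admits on a given domain. We optimize it over the frame and write $\alpha^*(m,n)$ for the supremum of the constant biases at which $m$ unit vectors can be rectifying on the unit sphere $\mathbb S\subset\RR^n$ (Definition \ref{def:rect}).

Our main result is the following.

\begin{maintheorem}
Let $m\geq n\geq1$ and $s\geq0$ be integers, and let $0<\eps<1$. There is $c>0$, depending only on $\eps$, such that the following holds.
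\begin{enumerate}[(i)]
\item Suppose that a ReLU layer is injective on $\RR^n$ after the deletion of any $s$ neurons, and that this persists under all sufficiently small changes of the weights. Then $m\geq3n+2s-1$ (Prop.~\ref{prop:necessary}).
\item If $3n+2s\leq(1-\eps)m$, there is a Parseval frame with analysis operator $C$ such that
\begin{equation}\label{eq:main}
\big\|(C'_\alpha x-C'_\alpha y)_{I\setminus S}\big\|\geq c\,\|x-y\|\qquad(x,y\in\RR^n)
\end{equation}
for all weights $C'$ with $\|C'-C\|\leq c$, all biases $\alpha\leq\mathbf0$, and all $S\subseteq I$ with $|S|\leq s$ (Cor.~\ref{cor:layers}).
\item We have $\alpha^*(m,n)=0$ for $2n\leq m\leq3n-2$, whereas $\alpha^*(m,n)\geq c/\sqrt n$ if $3n\leq(1-\eps)m$ (Thm.~\ref{thm:bias}).
\end{enumerate}
One can take $c=\exp\big(-O(\eps^{-1}\log(2/\eps))\big)$.
\end{maintheorem}

Part (i) is a counting argument. The substance of the theorem is that this count can be approached with constants that do not depend on $n$. The frames in (ii) are easy to sample. Up to normalization they are Gaussian, with the rows arranged in clusters of bounded size. Each cluster follows a short random curve with alternating signs.

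Gale duality turns the activation of many neurons by every input into neighborliness of a polytope. Our second result (Theorem \ref{thm:neighborly}) treats this dual problem for any number $N$ of vertices. It gives $k$-neighborly polytopes in dimension less than $2k+5\lceil\eps k\rceil$ whose conditioning depends only on $\eps$ and $N/k$, and is quasi-polynomial in $N/k$. It yields stable sparse recovery by non-negative least squares at nearly the minimal number of measurements.

\subsubsection*{Related work}
Injective ReLU layers are characterized in \cite{bruna,puth,heb}. Freeman and Haider \cite{fh} determine the lower Lipschitz bound of a given layer up to a factor of two, and we use their midpoint argument. The Gaussian threshold was predicted by Maillard et al.\ \cite{maillard}. Xie \cite{xie} proved its variational characterization and showed that it lies in $[4,7)$.

The closest ancestor of our result is Gale's lemma \cite{gale}, which places $n+2p-1$ points on $\mathbb S$ so that every open hemisphere contains $p$ of them. The number $3n-1$ is its case $p=n$, and we regard that count as classical. The usual construction, from the moment curve, has an exponentially small margin (Example \ref{ex:gale}). We know of no earlier construction that approaches Gale's count with a dimension-free margin.

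On the dual side, Fuchs \cite{fuchs} and Donoho and Tanner \cite{dt1} recover non-negative $k$-sparse vectors exactly from $2k+1$ moments. Zarucha and Jung \cite{zj} study noise at such sampling rates, with constants that depend on the matrix. Standard random matrices give well-controlled constants but use on the order of $k\log(N/k)$ measurements; see \cite{dt2,kj}. Spatial coupling \cite{djm} reaches the information-theoretic rate for signals with a known empirical distribution, but does not give uniform recovery.

Two of our tools are classical: Rolle's theorem as a bound on sign changes, and polynomials with double zeros as certificates for faces \cite{fuchs,dt1}. Charging each sign change in a cluster to one small Taylor coefficient is analogous to the count of zeros in multiplicity codes \cite{ksy}.

\subsubsection*{Outline}
Section \ref{sec:basic} proves the necessary conditions and reduces robust injectivity to a statement about large positive frame coefficients. Section \ref{sec:construction} constructs frames with this property and completes the proof of the main theorem. Section \ref{sec:dual} treats reconstruction and the dual problem.

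\section{Frames and Robust Injectivity}\label{sec:basic}
A \emph{frame} $\Phi=(\phi_i)_{i\in I}$ is a spanning collection in $\RR^n$, and $Cx=(\langle x,\phi_i\rangle)_{i\in I}$ is its analysis operator. The frame is \emph{Parseval} if $\|Cx\|=\|x\|$ for all $x$, \emph{normalized} if its elements are unit vectors, and \emph{full-spark} if any $n$ of them form a basis. Unmarked norms are Euclidean norms or the associated operator norms. We write $v_T$ for the vector obtained from $v$ by setting the coordinates outside $T$ to zero. Inequalities between vectors are meant entrywise, and constants implied by $O(\cdot)$ are absolute.

\subsection{The robustness radius}

\begin{definition}[\cite{heb}]\label{def:rect}
The frame $\Phi$ is $\alpha$-rectifying on $K\subseteq\RR^n$ if, for every $x\in K$, the elements with $\langle x,\phi_i\rangle\geq\alpha_i$ span $\RR^n$.
\end{definition}

For $K=\RR^n$ this is equivalent to injectivity of $C_\alpha$. For general $K$ it implies that $C_\beta$ is injective on $K$ whenever $\beta<\alpha$ \cite[Section 2.1]{heb}.

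\begin{definition}
The robustness radius $\rho(\Phi)$ is the infimum of $\|C'-C\|/\|C\|$ over all $C'\in\RR^{m\times n}$ for which $C'_{\mathbf0}$ is not injective on $\RR^n$.
\end{definition}

An input with too many small coefficients forces this radius to be small.

\begin{lemma}\label{lem:fragile}
Let $x\in\mathbb S$ and $T\subseteq I$ with $|I\setminus T|\leq2n-1$. Then $\rho(\Phi)\leq\|(Cx)_T\|/\|C\|$.
\end{lemma}
\begin{proof}
After replacing $x$ by $-x$ if necessary, at most $n-1$ coefficients outside $T$ are positive. Replace $\phi_i$ by $\phi_i-\langle x,\phi_i\rangle x$ for $i\in T$. This changes $C$ by a matrix of norm $\|(Cx)_T\|$. Then subtract $tx$ from every frame element, with $t>0$ arbitrarily small. Now $x$ has at most $n-1$ non-negative coefficients, so the new layer is not injective.
\end{proof}

For instance, a doubled frame $(\Psi,-\Psi)$ has an input with $2n-2$ vanishing coefficients. Its robustness radius is therefore zero unless $m\geq4n-2$.

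\subsection{Full-spark frames}

\begin{proposition}\label{prop:necessary}
Let $\Phi$ be full-spark and $\alpha\in\RR^m$. If $C_\alpha$ is injective on $\RR^n$ after the deletion of any set of at most $s$ neurons, then $m\geq3n+2s-1$. The same conclusion holds for an arbitrary frame if all frames in a neighborhood of it have this injectivity property.
\end{proposition}
\begin{proof}
Choose $x\neq0$ orthogonal to $\phi_1,\dots,\phi_{n-1}$. The other $m-n+1$ coefficients are non-zero. After a change of sign, the set $P$ of positive ones has $|P|\leq(m-n+1)/2$. There is $x'$ with $\langle x',\phi_i\rangle=-1$ for $i<n$. By adding a small multiple of $x'$ to $x$, we make the coefficients positive on $P$ and negative elsewhere.

For large $t$, the outputs outside $P$ vanish on a neighborhood of $tx$, and those in $P$ are affine there. Deleting $\min(s,|P|)$ of them leaves an affine map of rank at most $\max(|P|-s,0)$. Injectivity requires $|P|\geq n+s$, which proves the first claim. The second follows because full-spark frames are dense.
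\end{proof}

The bound is attained by Gale's construction, but with very little robustness.

\begin{ex}\label{ex:gale}
Fix $t_1<\dots<t_m$ and identify $\RR^n$, in any basis, with the polynomials $f$ of degree less than $n$. The coefficients $(Cf)_i=(-1)^if(t_i)$ define a full-spark frame. Suppose that $f\neq0$ has $p$ positive coefficients. As above, a small perturbation of $f$ makes all other coefficients negative. There are then at least $m-1-2p$ adjacent pairs of negative coefficients, and each encloses a root. Hence $p\geq(m-n)/2$. For $m=3n+2s-1$ this gives $p\geq n+s$. By compactness of $\mathbb S$, the same holds for all nearby frames.

Now let $m=3n-1$ and $n\geq2$. Either the first or the last $\lceil m/2\rceil$ nodes span at most half of $[t_1,t_m]$. The Chebyshev polynomial of degree $n-1$ for that subinterval is bounded by one on these nodes, and has modulus at least $3^{n-1}$ at the far endpoint. Lemma \ref{lem:fragile} gives $\rho(\Phi)\leq\sqrt m\,3^{1-n}$.
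\end{ex}

\subsection{Frames near the threshold}
No frame with $m=3n+o(n)$ elements has a dimension-free robustness radius. Thus the $\eps$ in the main theorem cannot be removed.

\begin{proposition}\label{prop:decay}
Let $n\geq2$ and $\ell=m-3n+3$. If $1\leq\ell\leq n$, then every frame satisfies $\rho(\Phi)\leq3(\ell/n)^{3/2}$.
\end{proposition}
\begin{proof}
Assume $\|C\|=1$, and let $H$ be a plane orthogonal to $\phi_1,\dots,\phi_{n-2}$. The squared norms of the projections of the other $2n+\ell-1$ elements onto $H$ sum to at most $2$. So we can select $n$ projections of norm at most $\sqrt{2/n}$, and a line through the origin containing each of them. By averaging over rotations, $\ell$ of these lines lie in a double sector of opening $\pi\ell/n$.

Let $x\in H$ be a unit vector orthogonal to the bisector of this sector. The corresponding $\ell$ coefficients have modulus at most $\sqrt{2/n}\,\pi\ell/(2n)$. Apply Lemma \ref{lem:fragile}, with $T$ consisting of these $\ell$ indices and $1,\dots,n-2$.
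\end{proof}

\subsection{Frames with a margin}
To obtain robustness, we count only those positive coefficients that are comparable to the root mean square of all coefficients.

\begin{definition}
A frame is $(p,\kappa)$-active, where $\kappa>0$, if for every $x\in\RR^n$ there are at least $p$ indices $i$ with
\[
\langle x,\phi_i\rangle\geq\kappa\,\|Cx\|/\sqrt m .
\]
\end{definition}

This property depends only on the range of $C$. In particular, it passes to the canonical Parseval frame, whose analysis operator is $C(C^\top C)^{-1/2}$.

\begin{proposition}\label{prop:margin}
Let $\Phi$ be a $(p,\kappa)$-active Parseval frame with $3p-m-s\geq\theta m$ for some $\theta>0$. Then \eqref{eq:main} holds with $c=\kappa\sqrt\theta/6$ whenever $\|C'-C\|\leq c$, $\alpha\leq\mathbf0$ and $|S|\leq s$.
\end{proposition}
\begin{proof}
Let $d=x-y\neq0$ and, following \cite{fh}, let $z=(x+y)/2$. At least $p$ indices satisfy $(Cz)_i\geq\kappa\|z\|/\sqrt m$. Applying the assumption to $d$ and $-d$ shows that at least $2p$ indices satisfy $|(Cd)_i|\geq\kappa\|d\|/\sqrt m$. Hence at least $\theta m$ indices outside $S$ have both properties.

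For any $v\in\RR^n$, at most $4c^2m/\kappa^2=\theta m/9$ entries of $(C'-C)v$ exceed $\kappa\|v\|/(2\sqrt m)$ in modulus. Discard these indices for $v=z$ and $v=d$. At least $\theta m/2$ indices remain. For each of them, $a=(C'x-\alpha)_i$ and $a'=(C'y-\alpha)_i$ satisfy
\[
a+a'\geq0,\qquad|a-a'|\geq\frac{\kappa\|d\|}{2\sqrt m}.
\]
The first inequality implies $|\relu(a)-\relu(a')|\geq|a-a'|/2$. Summing squares gives the lower bound $\frac14\kappa\sqrt{\theta/2}\,\|d\|\geq c\|d\|$.
\end{proof}

\section{Interplay of Redundancy and Margin}\label{sec:construction}
For Gale's count $p=(m-n)/2$, the inequality $3p>m+s$ reads $m>3n+2s$, which matches Proposition \ref{prop:necessary}. This leaves one question.
\begin{center}
\textit{Can Gale's count be approached with a margin $\kappa$ that does not depend on $n$?}
\end{center}

\subsection{Clustered Gaussian frames}
Fix an integer $b\geq2$ and put
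\begin{equation}\label{eq:parameters}
\tau=\frac1{12b^2},\qquad\delta=\tau^2,\qquad\eta=\frac\tau2\Big(\frac\delta2\Big)^b.
\end{equation}
Split $I$ into $B=\lceil m/b\rceil$ non-empty clusters of sizes $b_1,\dots,b_B\leq b$. We label the indices by pairs $(\beta,k)$ with $1\leq\beta\leq B$ and $0\leq k<b_\beta$.

\begin{definition}
Let $g_{\beta,l}$, $0\leq l<b_\beta$, be independent standard Gaussian vectors in $\RR^n$. The clustered Gaussian frame with cluster size $b$ consists of the vectors
\begin{equation}\label{eq:frame}
\phi_{\beta,k}=(-1)^k\sum_{l=0}^k\binom kl\delta^l g_{\beta,l}.
\end{equation}
\end{definition}

The transformation in \eqref{eq:frame} is triangular and invertible. So $C$ has a non-degenerate Gaussian distribution, and the frame is almost surely full-spark.

\begin{theorem}[Gale's lemma with a margin]\label{thm:gale}
Let $1\leq n\leq m$ and $b\geq2$. With probability at least $1-e^{-B}-e^{-m/2}>0$, the clustered Gaussian frame is $(p,\kappa)$-active with
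\[
p=\frac{m-n}2-\frac{2m}b,\qquad\kappa=(4b)^{-6b}.
\]
\end{theorem}

The idea is as follows. In a typical cluster the term $l=0$ dominates, so the coefficients alternate in sign and half of them are positive. To interrupt this alternation $j$ times, the input has to be almost orthogonal to $g_{\beta,0},\dots,g_{\beta,j-1}$. It can meet only about $n$ such conditions in total, and each interruption removes only half a positive coefficient on average. The next lemma is the statement for one cluster.

\begin{lemma}\label{lem:cluster}
Let $1\leq b'\leq b$ and let $a=(a_0,\dots,a_{b'-1})$ satisfy $\|a\|_\infty\leq3b$. Let $j$ be the first index with $|a_j|\geq\tau$, with $j=b'$ if there is none. Set $u_k=\sum_{l=0}^k\binom kl\delta^la_l$. Then at least $(b'-1-j)/2$ of the indices $0\leq k<b'$ satisfy $(-1)^ku_k\geq\eta$.
\end{lemma}
\begin{proof}
We may assume $j<b'$. Write $(\Delta u)_k=u_{k+1}-u_k$. Pascal's rule gives
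\[
(\Delta^ju)_k=\delta^j\Big(a_j+\sum_{l=1}^k\binom kl\delta^la_{j+l}\Big),\qquad0\leq k<b'-j.
\]
The inner sum has modulus at most $3b((1+\delta)^b-1)\leq6b^2\delta=\tau/2$. Thus all entries of $\Delta^ju$ have the sign of $a_j$ and modulus at least $\delta^j\tau/2>2^j\eta$. Consequently, the sequence $w_k=u_k-(-1)^k\eta$ also has $j$-th differences of one strict sign.

If a sequence has $r$ sign changes, zeros being ignored, its difference sequence has at least $r-1$. Hence $w$ has at most $j$ sign changes. Suppose that exactly $p'$ indices satisfy $(-1)^kw_k\geq0$, that is, $(-1)^ku_k\geq\eta$. At least $b'-1-2p'$ adjacent pairs contain none of these indices, and $w$ changes sign across each such pair. Therefore $b'-1-2p'\leq j$.
\end{proof}

We also need two standard estimates. Let $G\in\RR^{N\times r}$, $N\geq r$, have independent standard Gaussian entries, and put $d=N-r+1$. Then, for $t>0$,
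\begin{equation}\label{eq:gauss}
\mathbb P\big(\|G\|>3\sqrt N\big)\leq e^{-N/2},\qquad
\mathbb P\big(\sigma_{\min}(G)\leq t\sqrt N\big)\leq\Big(\frac{etN}d\Big)^d.
\end{equation}
The first follows from \cite[Theorem II.13]{ds}. The second is due to Chen and Dongarra \cite{cd}; see \cite[Proposition A.3]{hmt}. For $r=1$ it is the usual small-ball bound for a Gaussian vector.

\begin{proof}[Proof of Theorem \ref{thm:gale}]
Let $G\in\RR^{m\times n}$ have rows $g_{\beta,l}$, and put $N=n+B-1$. Call a set of $N$ rows \emph{initial} if it meets every cluster in a possibly empty initial segment. There are at most $(b+1)^B$ initial sets, and none if $N>m$. If $N\leq m$, then $N/B\leq b$. By \eqref{eq:gauss}, the probability that some initial submatrix has smallest singular value at most $\tau\sqrt N$ is bounded by
\[
\big((b+1)e\tau b\big)^B\leq(e/8)^B\leq e^{-B}.
\]
We work on the event that this does not happen and that $\|G\|\leq3\sqrt m$.

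Fix any $x\in\mathbb S$ and let $a=Gx$. Let $j_\beta$ be the number of consecutive entries of modulus less than $\tau$ at the start of cluster $\beta$. If $\sum_\beta j_\beta\geq N$, some initial submatrix maps $x$ to a vector of norm less than $\tau\sqrt N$. This has been excluded, so
\begin{equation}\label{eq:budget}
\sum_\beta j_\beta\leq n+B-2.
\end{equation}
Since $\|a\|^2\leq9m$, at most $m/b^2$ clusters contain an entry of modulus greater than $3b$. Lemma \ref{lem:cluster} applies to all other clusters. By \eqref{eq:budget} and $B-1<m/b$, the number of coefficients with $\langle x,\phi_{\beta,k}\rangle\geq\eta$ is at least
\[
\sum_\beta\frac{b_\beta-1-j_\beta}2-\frac m{b^2}\cdot\frac b2
\geq\frac{m-n}2-(B-1)-\frac m{2b}\geq p.
\]

It remains to compare $\eta$ with $\|Cx\|$. In each cluster, the rows of the transformation in \eqref{eq:frame} have $\ell_1$-norm at most $(1+\delta)^b\leq2$. Its operator norm is therefore at most $2\sqrt b$, and $\|Cx\|\leq6\sqrt{bm}$. The margin is thus at least
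\[
\frac\eta{6\sqrt b}=\frac1{12\sqrt b\;2^b(12b^2)^{2b+1}}\geq(4b)^{-6b}.\qedhere
\]
\end{proof}

\subsection{Robust layers}
For $0<\eps<1$ we now set
\begin{equation}\label{eq:c}
b=\lceil24/\eps\rceil,\qquad\theta=\eps/4,\qquad\kappa=(4b)^{-6b},\qquad c=\kappa\sqrt\theta/6.
\end{equation}

\begin{corollary}\label{cor:layers}
Let $3n+2s\leq(1-\eps)m$. With the probability given in Theorem \ref{thm:gale}, the canonical Parseval frame of the clustered Gaussian frame satisfies \eqref{eq:main} whenever $\|C'-C\|\leq c$, $\alpha\leq\mathbf0$ and $|S|\leq s$.
\end{corollary}
\begin{proof}
The value of $p$ in Theorem \ref{thm:gale} satisfies
\begin{equation}\label{eq:slack}
3p-m-s=\frac{m-3n-2s}2-\frac{6m}b\geq\theta m.
\end{equation}
Apply Proposition \ref{prop:margin}.
\end{proof}

This also identifies the best possible threshold for a random initialization with a density on $\RR^{m\times n}$. For $m<3n-1$, every such initialization almost surely gives a non-injective layer. For each fixed $q>3$, a clustered Gaussian frame with zero bias gives an injective one, except with probability exponentially small in $n$.

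\subsection{Maximal bias}
On the sphere, the threshold appears without any assumption of genericity or robustness.

\begin{theorem}[Maximal bias over all frames]\label{thm:bias}
The following holds.
\begin{enumerate}[(i)]
\item $\alpha^*(m,n)=0$ for $2n\leq m\leq3n-2$, and $\alpha^*(m,n)>0$ for $m\geq3n-1$.
\item If $3n\leq(1-\eps)m$, $q=m/n$, and $c$ is given by \eqref{eq:c}, then
\[
\frac c{\sqrt n}\leq\alpha^*(m,n)\leq\sqrt{\frac qn}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) A frame containing an orthonormal basis and its negative shows that $\alpha^*\geq0$ for $m\geq2n$. Suppose that a frame is rectifying on $\mathbb S$ for a positive bias, and take $x\in\mathbb S$ orthogonal to $n-1$ of its elements. Both $x$ and $-x$ have at least $n$ positive coefficients, so $m\geq3n-1$. Conversely, for $m\geq3n-1$ normalize the full-spark frame in Example \ref{ex:gale}. Its $n$-th largest coefficient is a positive continuous function on $\mathbb S$, and so has a positive minimum.

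(ii) Take a full-spark $(p,\kappa)$-active Parseval frame satisfying \eqref{eq:slack} with $s=0$. Since $\sum_i\|\phi_i\|^2=n$, at most $\theta m/2$ elements have $\|\phi_i\|^2>2n/(\theta m)$. For each $x\in\mathbb S$, at least $p-\theta m/2$ indices therefore satisfy
\[
\Big\langle x,\frac{\phi_i}{\|\phi_i\|}\Big\rangle\geq\kappa\sqrt{\frac\theta{2n}}\geq\frac c{\sqrt n}.
\]
These elements span $\RR^n$, because a non-zero vector is orthogonal to at most $m-2p<p-\theta m/2$ frame elements. This proves the lower bound.

For any normalized frame, $C^\top C$ has trace $m$, so some $x\in\mathbb S$ has $\|Cx\|^2\leq q$. If $n$ of its coefficients are at least $a>0$, then $na^2\leq q$.
\end{proof}

Thus raising the redundancy from two towards three does not raise the maximal bias at all. Every fixed redundancy above three gives the largest possible order, $n^{-1/2}$.

\subsubsection*{Remarks on the constants}
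The threshold is sharp, but we have not determined the optimal dependence on $\eps$. As $n\to\infty$, the best robustness radius at redundancy $3+\eps$ lies between $\exp(-O(\eps^{-1}\log(2/\eps)))$ and $O(\eps^{3/2})$, by Corollary \ref{cor:layers} and Proposition \ref{prop:decay}. The constants in \eqref{eq:c} are far too small for numerical use.

\section{Reconstruction and Gale Duality}\label{sec:dual}

\subsection{An iterative inverse}
The layers above can be inverted in a number of steps that does not grow with the dimension. We use a variant of the ReLU frame algorithm in \cite[Section 4.2]{heb}, known in learning theory as GLM-tron \cite{kakade}.

\begin{proposition}
In the setting of Corollary \ref{cor:layers}, let $D$ be $C'$ with the rows in $S$ set to zero, and put $f(x)=(C'_\alpha x)_{I\setminus S}$. Given $z=f(x)+w$, define $y_0=0$ and $y_{t+1}=y_t+\frac14D^\top(z-f(y_t))$. Then
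\[
\|x-y_t\|\leq(1-c^2/8)^t\|x\|+4c^{-2}\|w\|.
\]
\end{proposition}
\begin{proof}
Let $d=x-y_t$ and $v=f(x)-f(y_t)$. Since ReLU is non-decreasing and $1$-Lipschitz, $\langle v,Dd\rangle\geq\|v\|^2$. Together with $\|D\|\leq2$ and \eqref{eq:main}, this gives
\[
\|d-\tfrac14D^\top v\|^2\leq\|d\|^2-\tfrac14\|v\|^2\leq(1-c^2/4)\|d\|^2.
\]
Hence $\|x-y_{t+1}\|\leq(1-c^2/8)\|d\|+\|w\|/2$, and the claim follows by iteration.
\end{proof}

\subsection{Neighborly subspaces}
We now pass from the range of the analysis operator to its orthogonal complement.

\begin{definition}
A subspace $U\subseteq\RR^N$ is $(k,\kappa)$-neighborly, where $\kappa>0$, if for every set $F$ of at most $k$ indices there is $u^F\in U$ with
\[
u^F_i=0\quad(i\in F),\qquad\kappa\leq u^F_i\leq1\quad(i\notin F).
\]
\end{definition}

To explain the name, let $a_1,\dots,a_N$ be the columns of a matrix whose rows form a basis of $U$. The points $a_i/u^\emptyset_i$ span a polytope of dimension $\dim U-1$ in which any $k$ of them are the vertices of a face. Each such face is exposed by a functional whose values at the other vertices lie in $[\kappa,1/\kappa]$.

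The link to Section \ref{sec:construction} is Gale duality: every non-zero $v\in U^\perp$ has more than $k$ positive entries. Otherwise, testing against $u^F$ for the positive set $F$ shows that $v\geq0$, and testing against $u^\emptyset$ gives $v=0$. If $U\neq\RR^N$, then $U^\perp$ contains a non-zero vector supported on $\dim U+1$ coordinates. It follows that $\dim U\geq2k+1$.

Clusters of bounded size lose a fixed fraction of all coordinates, which is too much when $k$ is small compared with $N$. The next theorem uses nested clusters to approach the dimension $2k$ for all $N$.

\begin{theorem}[Neighborliness with a margin]\label{thm:neighborly}
Let $k\geq1$, $0<\eps\leq1$ and $M=2k+5\lceil\eps k\rceil<N$. There is a $(k,\kappa)$-neighborly subspace $U\subset\RR^N$ with $\dim U\leq M$ and
\[
\kappa=\exp\Big(-O\Big(\eps^{-2}\log^4\frac N{\eps k}\Big)\Big).
\]
\end{theorem}

The subspace consists of smooth functions sampled on a Cantor-type set. We first show that a space of small dimension can match prescribed linear data while keeping all entries under control.

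\begin{lemma}\label{lem:interpolation}
Let $h\geq1$ and $2h\leq M\leq P$ be integers, and let $Z\geq1$. Let $\mathcal E$ be a family of at most $Z^h$ subspaces of $\RR^P$, each of dimension at most $M-2h$. There is a subspace $Y\subseteq\RR^P$ with $\dim Y\leq M$ such that, for every $E\in\mathcal E$ and $a^*\in\RR^P$, some $a\in Y$ satisfies
\[
a-a^*\in E^\perp,\qquad\|a\|_\infty\leq4e^3Z(P/h)^3\,\|a^*\|_\infty.
\]
\end{lemma}
\begin{proof}
Let $G\in\RR^{P\times M}$ be standard Gaussian and put $t=h^2/(e^3ZMP)$. For a set $T$ of $h$ coordinates, let $\RR^T$ be the corresponding coordinate subspace. There are at most $(eZP/h)^h$ spaces $E+\RR^T$, each of dimension at most $M-h$. On any one of them, \eqref{eq:gauss} shows that the inequality
\begin{equation}\label{eq:lower}
\|G^\top v\|\geq t\sqrt M\,\|v\|\qquad(v\in E+\RR^T)
\end{equation}
fails with probability at most $(etM/h)^h$. These probabilities sum to at most $e^{-h}$. Since $e^{-h}+e^{-P/2}<1$, we can fix $G$ with $\|G\|\leq3\sqrt P$ for which \eqref{eq:lower} always holds. Let $Y$ be its range.

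Fix $E$ and $a^*$. By \eqref{eq:lower}, $E\cap Y^\perp=\{0\}$. Define a functional $\lambda$ on $E\oplus Y^\perp$ by $\lambda(v+y)=\langle a^*,v\rangle$. Given $w=v+y$ in this space, let $T$ index its $h$ largest entries in modulus. Then $\|w-w_T\|\leq\|w\|_1/\sqrt h$ and $G^\top(v-w_T)=G^\top(w-w_T)$. Hence \eqref{eq:lower} gives
\[
\|v-w_T\|\leq\frac{3\sqrt P}{t\sqrt{Mh}}\,\|w\|_1.
\]
It follows that
\[
|\lambda(w)|\leq\|a^*\|_\infty\big(\|w\|_1+\sqrt P\,\|v-w_T\|\big)\leq\frac{4P}{th}\,\|a^*\|_\infty\|w\|_1.
\]
By the Hahn--Banach theorem, $\lambda$ is represented by a vector $a\in\RR^P$ with $\|a\|_\infty\leq\frac{4P}{th}\|a^*\|_\infty$. This vector annihilates $Y^\perp$ and agrees with $a^*$ as a functional on $E$. Finally, $4P/(th)\leq4e^3Z(P/h)^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neighborly}]
Put
\[
h=\lceil\eps k\rceil,\qquad L=\lceil\log_2(N/h)\rceil\geq3,\qquad J=\lceil2L/\eps\rceil\geq6.
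\]
The ratio $0<\delta\leq1/8$ is chosen in Step 3 and is unrelated to \eqref{eq:parameters}.

\medskip\noindent\textbf{Step 1: Nodes and functions.}
The \emph{cells} of generation $0$ are the intervals $[3i,3i+1]$, $1\leq i\leq h$. A cell of generation $g<L$ has two children, namely the closed subintervals of length $\delta^{g+1}$ at its two ends. Choose nodes $t_1,\dots,t_N$ among the left endpoints of the $h2^L\geq N$ cells of generation $L$. Distinct nodes are at least $\delta^L$ apart. We identify each index with its node.

Let $\chi\in C^J(\RR)$ equal one on $[-1/4,1/4]$, vanish outside $[-1/3,1/3]$, and satisfy $|\chi^{(i)}|\leq(48J)^i$ for $0\leq i\leq J$. For example, convolve the indicator of $[-7/24,7/24]$ with $J+1$ centered uniform densities of width $1/(12(J+1))$.

For a cell $R$ of positive generation, let $t_R$ be its left endpoint and $r_R$ the length of its \emph{parent}. Define
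\[
\psi_{R,j}(t)=r_R^J\Big(\frac{t-t_R}{r_R}\Big)^j\chi\Big(\frac{t-t_R}{r_R}\Big),\qquad0\leq j<J.
\]
These functions are supported in the window $|t-t_R|\leq r_R/3$, and the cutoff equals one near $R$. Since $\delta\leq1/8$, windows of one generation are disjoint, and the window of a cell contains those of its descendants. In particular, disjoint cells have disjoint windows.

The number $P$ of these functions satisfies $N\leq P\leq Jh2^{L+1}$. For $a\in\RR^P$, put $f_a=\sum_{R,j}a_{R,j}\psi_{R,j}$. Every point lies in at most $L$ windows, so Leibniz's rule gives
\begin{equation}\label{eq:smooth}
\|f_a^{(i)}\|_\infty\leq LJ(49J)^J\|a\|_\infty,\qquad0\leq i\leq J.
\end{equation}

\medskip\noindent\textbf{Step 2: The conditions for a face.}
Fix a set $F$ of at most $k$ nodes. Call a cell \emph{heavy} if it has generation $0$ or contains at least $J/2$ nodes of $F$. Ancestors of heavy cells are heavy, and no cell of generation $L$ is heavy. A \emph{leaf} is a non-heavy child of a heavy cell. The leaves are disjoint and cover all nodes.

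There are at most $h+2kL/J\leq2h$ heavy cells. They are the inner vertices of a binary forest with $h$ roots, so there are at most $3h$ leaves. For a leaf $R$, put $j_R=2|F\cap R|<J$. Consider the conditions
\begin{equation}\label{eq:conditions}
f(z)=f'(z)=0\quad(z\in F),\qquad
f^{(j_R)}(t_R)=j_R!\,r_R^{J-j_R}\quad(R\text{ a leaf}).
\end{equation}
Since the windows of the leaves are disjoint, these conditions hold for
\[
f^*(t)=\sum_{R\text{ leaf}}r_R^J\,\chi\Big(\frac{t-t_R}{r_R}\Big)\prod_{z\in F\cap R}\Big(\frac{t-z}{r_R}\Big)^2.
\]
Expanding the products shows that $f^*=f_{a^*}$ with $\|a^*\|_\infty\leq2^J$. For $f=f_a$, the left-hand sides in \eqref{eq:conditions} are linear functionals of $a$. They span a space $E_F\subseteq\RR^P$ of dimension at most $2k+3h=M-2h$.

\medskip\noindent\textbf{Step 3: The subspace.}
There are at most $(eN/k)^k\leq Z^h$ sets $F$, where $Z=(eN/k)^{1/\eps}$. Define
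\[
A=LJ(49J)^J\cdot4e^3Z(P/h)^3\cdot2^J.
\]
This number does not depend on $\delta$, so we may set $\delta=1/(8A)$. Let $Y$ be given by Lemma \ref{lem:interpolation} for the spaces $E_F$, and put
\[
U=\{(f_a(t_i))_{i=1}^N:a\in Y\}.
\]
Then $\dim U\leq M$. By the lemma and \eqref{eq:smooth}, for every $F$ there is $a\in Y$ such that $f=f_a$ satisfies \eqref{eq:conditions} and $\|f^{(i)}\|_\infty\leq A$ for $0\leq i\leq J$.

\medskip\noindent\textbf{Step 4: Positivity.}
Let $R$ be a leaf with parent $Q$, and abbreviate $r=r_R$ and $j=j_R$. We claim that
\begin{equation}\label{eq:rolle}
|f^{(i)}|\leq Ar^{J-i}\quad\text{on }Q,\qquad0\leq i\leq J.
\end{equation}
If $Q$ has generation $0$, this holds because $r=1$. Otherwise, $f$ has at least $J$ zeros in $Q$, counted with multiplicity. By Rolle's theorem, each $f^{(i)}$ with $i<J$ vanishes somewhere in $Q$. Successive integration, starting from $|f^{(J)}|\leq A$, gives \eqref{eq:rolle}.

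The cell $R$ has length $\delta r$. Using \eqref{eq:conditions}, and \eqref{eq:rolle} with $i=j+1$, we obtain
\[
f^{(j)}\geq j!\,r^{J-j}-A\delta\,r^{J-j}\geq\tfrac12\,j!\,r^{J-j}\quad\text{on }R.
\]
Let $t\in R\setminus F$ be a node. The remainder formula for Hermite interpolation gives $\xi\in R$ with
\[
f(t)=\frac{f^{(j)}(\xi)}{j!}\prod_{z\in F\cap R}(t-z)^2\geq\tfrac12\,r^{J-j}\delta^{Lj}\geq\tfrac12\,\delta^{LJ}.
\]
For $j=0$, take $\xi=t$. Thus $u^F=(f(t_i)/A)_{i=1}^N\in U$ vanishes on $F$, and its other entries lie in $[\kappa,1]$ for $\kappa=\delta^{LJ+1}$.

Finally, $N/k\leq N/h\leq2^L$ gives $\log Z\leq J$, so $\log A=O(J\log J)$. With $\Lambda=\log(N/(\eps k))$ we have $L=O(\Lambda)$, $J=O(\Lambda/\eps)$ and $\log J=O(\Lambda)$. Hence $\log(1/\kappa)=O(LJ^2\log J)=O(\eps^{-2}\Lambda^4)$.
\end{proof}

\subsection{Recovery of non-negative sparse vectors}
Outputs of ReLU layers are non-negative and often sparse. Theorem \ref{thm:neighborly} shows that such vectors can be compressed to about twice their sparsity and then recovered by a convex program without tuning parameters. Let $\sigma_k(x)$ be the $\ell_1$-distance from $x$ to the set of vectors with at most $k$ non-zero entries.

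\begin{corollary}\label{cor:nnls}
Let $U$ and $\kappa$ be as in Theorem \ref{thm:neighborly}. Let the rows of $W$ be an orthonormal basis of $U$, so that $W$ has at most $2k+5\lceil\eps k\rceil$ rows. For every $x\in\RR^N_+$ and $y=Wx+w$, every minimizer $\hat x$ of $\|Wz-y\|$ over $z\in\RR^N_+$ satisfies
\[
\|\hat x-x\|_1\leq3\kappa^{-2}\big(\sigma_k(x)+2\sqrt N\,\|w\|\big).
\]
\end{corollary}
\begin{proof}
Write $d=\hat x-x=d_+-d_-$ in terms of its positive and negative parts, and put $\zeta=2\sqrt N\|w\|$. Minimality gives $\|Wd\|\leq2\|w\|$, so $|\langle u^F,d\rangle|\leq\zeta$ whenever $|F|\leq k$.

Let $S$ index the $k$ largest entries of $x$, and take $F=\{i\in S:d_i<0\}$. Since $d_-\leq x$, we have
\[
\kappa\|d_+\|_1-\sigma_k(x)\leq\langle u^F,d\rangle\leq\zeta.
\]
Taking $F=\emptyset$ instead gives $\kappa\|d_-\|_1\leq\|d_+\|_1+\zeta$. Together, these inequalities prove the claim.
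\end{proof}

Since $\sqrt N=\sqrt{N/k}\,\sqrt k$, this is the usual form of a stable and robust $\ell_1$-guarantee, with constants that depend only on $\eps$ and $N/k$. Some dependence on $N/k$ is unavoidable with $O(k)$ measurements \cite[Chapter 11]{fr}. The factor two is optimal for this decoder. Indeed, a matrix with at most $2k$ rows and $N>2k$ columns has a non-zero kernel vector $v$ with at most $k$ positive entries, and $v_+$ and $v_-$ then have the same measurements.

\section{Conclusion}
Redundancy three separates fragile from robust injectivity of ReLU layers. Below it, injective layers have empty interior in weight space, and no frame is rectifying on the sphere with a positive bias. Above it, correlating small clusters of Gaussian weights gives layers whose stability, tolerance to perturbations and speed of reconstruction are independent of the dimension. Nested clusters give well-conditioned, nearly neighborly polytopes in the same way.

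The optimal margins remain open. We do not know whether the robustness radius at redundancy $3+\eps$ must be exponentially small in $1/\eps$, or whether the margin in Theorem \ref{thm:neighborly} can be polynomial in $k/N$. Both constructions use randomness, and deterministic versions would also be of interest.

\end{document}
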